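# A one-inequality proof of the triviality of global minima in sparse blind deconvolution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the theorem of Benichoux, Vincent and Gribonval that blind deconvolution with an $\ell^p$ filter penalty, $p\le1$, and a shift-invariant source penalty favors a Dirac filter. The original proof optimizes the amplitude of the Dirac and then estimates the optimal cost. We show that both steps can be dropped. If the Dirac has the same $\ell^p$ norm as the filter it replaces, two of the three terms of the cost are unchanged, and one triangle inequality controls the third. The same line covers seminorms and quasinorms, and both penalized and constrained filters. We also make explicit a continuity assumption used tacitly in the original proof, and show that the triviality of all global minima does not depend on it.

***Index Terms*—** blind deconvolution, no-blur solution, shift invariance, sparse priors

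## 1. INTRODUCTION

Blind deconvolution seeks to factor an observation $x\approx a*s$ into a filter $a$ and a source $s$, neither of which is known. A common strategy is to minimize a data fidelity term plus penalties on both factors. Its best-known failure is to return a Dirac filter, which leaves all the blur in the source.

Levin et al. [2] analyzed this failure for gradient priors on images. Benichoux, Vincent and Gribonval [1] traced it to shift invariance: for a large class of penalties, every pair $(a,s)$ costs at least as much as some pair $(\mu\delta_0,\frac1\mu a*s)$. Their proof minimizes the cost over $\mu$, bounds the penalty of $a*s$, and then compares the resulting square root with the initial cost through the arithmetic–geometric mean inequality. An extension to quasinorms is stated without proof.

Shorter arguments are known when the filter is constrained, so that there is no amplitude to choose. This is the case in [1, Corollary 2] and in [3, Theorem 4.1], which applies Young's inequality to gradient norms. In [4, Lemma 4.1], the preference of the prior for blurred signals is taken as a hypothesis.

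In this paper we observe that the full theorem is no harder than these special cases. With the choice $\mu=\|a\|_p$, the two costs can be compared term by term, so no trade-off between the penalties has to be computed. The ingredients are classical. The convolution estimate is the usual proof of Young's inequality, also used in [1]. Writing it with $p$-th powers is standard for $p$-normed spaces [5], and renormalizing the filter is a familiar device [6]. The simplification consists in removing everything else from an already short proof.

Section 2 fixes the setting and Section 3 states the results. Section 4 shows that the remaining inequality is unavoidable, and that the statements printed in [1] need the small corrections made here. Section 5 concludes, and the appendix contains the proofs.

## 2. REGULARIZATION WITH INVARIANT PRIORS

Fix $0<p\le1$ and write $s_\tau=s(\cdot-\tau)$. Filters outside $\ell^p$ have infinite penalty and can be ignored. For $a\in\ell^p(\mathbb Z^d)\subset\ell^1(\mathbb Z^d)$ and $s\in\ell^2(\mathbb Z^d)$,

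$$a*s=\sum_{\tau\in\mathbb Z^d}a(\tau)\,s_\tau, \tag{1}$$

and the series converges in $\ell^2$.

**Definition 1** *A prior is a map $\|\cdot\|:\ell^2(\mathbb Z^d)\to[0,\infty]$ such that, for all $u,v$, all scalars $c$ and all $\tau\in\mathbb Z^d$,*

(i) $\|u+v\|^p\le\|u\|^p+\|v\|^p$,

(ii) $\|cu\|=|c|\,\|u\|$, *with* $0\cdot\infty=0$,

(iii) $\|u_\tau\|=\|u\|$.

*It is closed if $\|u\|\le\liminf\|u^n\|$ whenever $u^n\to u$ in $\ell^2$.*

Since $(\alpha+\beta)^r\le\alpha^r+\beta^r$ for $\alpha,\beta\ge0$ and $0<r\le1$, property (i) follows from the same property with any exponent $q\ge p$. The definition therefore includes the translation invariant seminorms of [1] (take $q=1$) and its semi-quasinorms.

Closedness lets (i) pass from partial sums to convergent series, a passage made without comment in [1, eq. (13)]. The usual penalties, such as $\|s\|_q$ and $\|\nabla s\|_q$, are closed by Fatou's lemma.

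Given $x\in\ell^2(\mathbb Z^d)$ and $\lambda,C>0$, we consider

$$\min_{a,s}\ \lambda\|x-a*s\|_2^2+\|a\|_p+C\|s\|, \tag{P1}$$

$$\min_{a,s}\ \lambda\|x-a*s\|_2^2+C\|s\|\quad\text{s.t. }\|a\|_p=1. \tag{P2}$$

A pair $(a,s)$ is *trivial* if $a$ has at most one nonzero coefficient.

## 3. TRIVIALITY OF GLOBAL MINIMA

### 3.1. Main result

**Proposition 1** *Let $\|\cdot\|$ be a closed prior, $a\in\ell^p\setminus\{0\}$, $s\in\ell^2$ and $\mu=\|a\|_p$. Then*

$$\|\mu\delta_0\|_p=\|a\|_p\qquad\text{and}\qquad\big\|\tfrac1\mu\,a*s\big\|\le\|s\|. \tag{2}$$

*In particular, for every $C>0$,*

$$\|\mu\delta_0\|_p+C\big\|\tfrac1\mu\,a*s\big\|\le\|a\|_p+C\|s\|. \tag{3}$$

Remarks:

- This is [1, Proposition 1] with $\mu_-=\mu^+=\|a\|_p$. A longer interval need not exist: for $a=\delta_0$ and $C\|s\|=1$, only $\mu=1$ satisfies (3).

- The whole range of valid amplitudes can be read off afterwards. If the right-hand side $M$ of (3) is finite, then (3) says $\mu^2-M\mu+C\|a*s\|\le0$. Having exhibited one solution, we know that the roots are real, and every positive $\mu$ between them is valid.

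- The proof is unchanged if $s_\tau$ is replaced by $\mathcal T_\tau s$, for any linear maps $\mathcal T_\tau$ that preserve the prior and make (1) converge. When the sum is finite, closedness is not needed. This covers circular convolution.

### 3.2. Consequences for (P1) and (P2)

The first consequence corresponds to [1, Corollaries 1 and 2].

**Corollary 1** *Let $\|\cdot\|$ be a closed prior. If $(a,s)$ is a global minimum of (P1) or (P2) and $\mu=\|a\|_p>0$, then so is $(\mu\delta_0,\frac1\mu a*s)$. A trivial global minimum exists for (P2) if the prior is a seminorm, and for (P1) if it is a norm.*

For the equality cases, call a prior *strict* in either of two situations:

- It satisfies (i) with some exponent $q>p$. This includes every seminorm when $p<1$.
- We have $p=1$ and the prior is strictly convex: $\|\theta u+(1-\theta)v\|<\|u\|$ whenever $u\ne v$, $0<\|u\|=\|v\|<\infty$ and $0<\theta<1$.

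**Corollary 2** *Let $\|\cdot\|$ be a strict prior, closed or not. Every global minimum of (P1) is trivial, and so is every global minimum of (P2) with $\|s\|\neq0$. If the prior is also closed and $0<\|s\|<\infty$, the inequality in (2) is strict for every nontrivial pair.*

## 4. ROLE OF THE HYPOTHESES

### 4.1. Nothing is lost by fixing the amplitude

One might expect the optimized amplitude to succeed in cases where $\mu=\|a\|_p$ fails. For the statement of [1], which concerns all $C>0$, this never happens.

**Proposition 2** *Let $\|\cdot\|$ be a prior, closed or not, $a\in\ell^p\setminus\{0\}$ and $s\in\ell^2$. If for each $C>0$ some $\mu>0$ satisfies (3), then $\|a*s\|\le\|a\|_p\|s\|$.*

The single inequality in our proof is thus itself a consequence of the theorem. Even for a prior that is not closed, it is valid in exactly the cases where the theorem is true.

### 4.2. Closedness cannot simply be omitted

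Proposition 1 of [1] is printed for arbitrary translation invariant seminorms. In that generality it is false, because discontinuous translation invariant linear forms exist, a classical phenomenon [7, 8]. Here is a counterexample.

Take $d=1$ and $p=1$. Set $a(4^n)=2^{-n}$ for $n\ge0$ and $a=0$ elsewhere, so that $\|a\|_1=2$. Consider the subspace

$$V=\{c\,\delta_0+u-u(\cdot-1):\ c\in\mathbb R,\ u\in\ell^2(\mathbb Z)\}.$$

Suppose that $a=c\,\delta_0+u-u(\cdot-1)$ with $u\in\ell^2$. Since $u(t)\to0$, telescoping gives $u(t)=-\sum_{k>t}a(k)$ for $t\ge0$. Hence $|u(t)|\ge2^{-n}$ on the block $4^{n-1}\le t<4^n$, for every $n\geq1$. Each block contributes at least $3/4$ to $\|u\|_2^2$, which is impossible. So $a\notin V$.

Using a Hamel basis, choose a linear form $f$ on $\ell^2$ with $f|_V=0$ and $f(a)=1$. Then $\|u\|=|f(u)|$ is a finite translation invariant seminorm. For $s=\delta_0$ and $C=2$, inequality (3) becomes $\mu+2/\mu\le2$, which has no positive solution.

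### 4.3. Degenerate cases

The other restrictions absent from [1] are also necessary.

- If $a=0$, then (3) reads $\mu\le C\|s\|$. It has a positive solution exactly when $\|s\|>0$.
- If $x\neq0$ and $\|x\|=0$, then (P1) has no minimum. The pair $(\mu\delta_0,x/\mu)$ costs $\mu$, which is arbitrarily small, while no pair costs $0$.
- If $x=0$, then $(a,0)$ solves (P2) for every feasible $a$. This explains the condition $\|s\|\ne0$ in Corollary 2.

## 5. CONCLUSION

Replacing a filter by a Dirac of equal $\ell^p$ norm, and moving the blur into the source, preserves the data fit and the filter penalty and cannot increase the source penalty. This is the entire mechanism behind the theorem of [1]. The replacement does not depend on $x$, $\lambda$, $C$ or the prior. It therefore works equally well for any cost that depends only on $a*s$, $\|a\|_p$ and $\|s\|$, and is nondecreasing in $\|s\|$.

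## Appendix

### Proof of Proposition 1

The equality in (2) holds because $\|\delta_0\|_p=1$. Applying (i) to the series (1), and then (ii) and (iii), gives

$$\|a*s\|^p\ \le\ \sum_\tau\|a(\tau)s_\tau\|^p\ =\ \sum_\tau|a(\tau)|^p\,\|s\|^p\ =\ \mu^p\|s\|^p. \qquad\square$$

### Proof of Corollary 1

The two pairs have the same convolution, so the first claim follows from (2).

For existence, note that both infima are finite. If $(0,0)$ solves (P1), there is nothing to prove for that problem, so assume it does not. Since $(0,s)$ costs at least as much as $(0,0)$, each problem then has a minimizing sequence with nonzero filters. By (2) we may take it of the form $(\mu_n\delta_0,y^n/\mu_n)$, with $\mu_n=1$ for (P2).

The costs are bounded, hence so are $\mu_n$, $\|y^n\|_2$ and $\|y^n\|/\mu_n$. Along a subsequence, $\mu_n\to\mu$ and $y^n\to y$ weakly in $\ell^2$. The functions $\|x-\cdot\|_2^2$ and $\|\cdot\|$ are convex and lower semicontinuous, hence weakly lower semicontinuous. If $\mu>0$, it follows that $(\mu\delta_0,y/\mu)$ is a global minimum.

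The case $\mu=0$ can arise only in (P1). It forces $\|y\|=0$, so $y=0$ because the prior is a norm. The infimum is then at least $\lambda\|x\|_2^2$, the cost of $(0,0)$, contrary to our assumption. □

### Proof of Corollary 2

Let $0<\|s\|<\infty$ and suppose that $a(i)a(j)\ne0$ with $i\ne j$. Put $\mu=\|a\|_p$, $b=a/\mu$, $u=b(i)s_i$ and $v=b(j)s_j$. We claim that

$$\varepsilon:=\|u\|^p+\|v\|^p-\|u+v\|^p>0 .$$

If (i) holds with an exponent $q>p$, this follows from $(\alpha+\beta)^{p/q}<\alpha^{p/q}+\beta^{p/q}$ for $\alpha,\beta>0$. In the strictly convex case, apply the definition to $u/|b(i)|$ and $v/|b(j)|$, with $\theta=|b(i)|/(|b(i)|+|b(j)|)$. These two vectors are distinct, since otherwise $|s|$ would be a nonzero periodic sequence in $\ell^2$.

Let $w^n=\sum_{|\tau|\le n}b(\tau)s_\tau$. For $n\geq\max(|i|,|j|)$, apply (i) with $u+v$ kept as one term. Since $\sum_\tau|b(\tau)|^p=1$,

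$$\|w^n\|^p\le\|s\|^p-\varepsilon,\qquad\text{while}\quad\mu w^n\to a*s\ \text{ in }\ell^2. \tag{4}$$

For a closed prior, (4) gives strict inequality in (2).

For any strict prior, compare $(\mu\delta_0,w^n)$ with $(a,s)$. The filters have the same $\ell^p$ norm. By (4), the source penalty is smaller by at least a fixed positive amount, and the difference between the data terms tends to $0$. So $(a,s)$ is not a global minimum of either problem.

Finally, a global minimum has finite cost, so $\|s\|<\infty$. A global minimum of (P1) with $a\neq0$ also has $\|s\|>0$, since otherwise $(a/2,2s)$ would cost less. □

### Proof of Proposition 2

We may assume $\|s\|<\infty$. By (3) and the arithmetic–geometric mean inequality,

$$4C\|a*s\|\le(\|a\|_p+C\|s\|)^2\qquad\text{for all }C>0.$$

Take $C=\|a\|_p/\|s\|$ if $\|s\|>0$, and let $C\to\infty$ otherwise. □
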